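# Optimal Movement Stability of D-Optimal Sensor Placement Under Projector Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ mobile sensors are placed D-optimally among $n$ sites for a signal subspace of dimension $K\ge m$, and that the projector onto this subspace drifts by at most $r$. Yin and Schaposnik proved that every new optimum stays near the old one if a distance margin exceeds a certain budget. Their budget is at least proportional to the inverse of the optimal determinant, and their drift must be smaller than that determinant, which can be exponentially small in $m$. We determine the best possible budget for the objective loss, up to an absolute constant, for all $n,K,m$ and $r$. It is finite exactly when
$$r<r_*=\Bigl(1+\frac{m(n-K)}{K-m+1}\Bigr)^{-1/2},$$
and for small $r$ it has order
$$r\sqrt{m(n-K)}\,\log\Bigl(1+\sqrt{\tfrac{\min\{m,\,n-K\}}{K-m+1}}\Bigr).$$
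When $n\ge m+2$, this is also the best margin threshold for certifying movement. We give a refinement that is never worse than the earlier certificate on any instance, and we extend the results to oversampled designs and approximate maximizers.

**Keywords:** D-optimal design; maximum volume; principal angles; distance margin.

## 1 Introduction

An optimal sensor placement is optimal for a model, and models change. When the sensors are mobile, one would like to know before recomputing the placement that none of them will be sent far away. Yin and Schaposnik [1] showed that a small change of model does not guarantee this, and that a margin between the optimum and its distant competitors does. This leaves open how large the margin has to be, and how much drift a margin can absorb.

Consider ten sensors on a ring of $1000$ sites, observing the $21$ lowest Fourier modes. Every diagonal entry of the projector is $0.021$, so the optimal determinant is at most $0.021^{10}$ by Hadamard's inequality. The theorem of [1] then needs a drift bound $r<10^{-17}$ and a margin above $10^{18}r$. The theorem proved here applies for all $r<r_*\approx0.035$, and for small $r$ it asks for a margin of about $361r$.

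Three quantities should be distinguished:

(a) the drift up to which a uniform guarantee exists;

(b) the old-objective loss that a new maximizer can have;

(c) the margin needed to certify a movement radius.

We find (a) exactly, and (b) and (c) up to an absolute constant. Our findings are the following.

1. *A movement bound free of determinants.* For every $r<r_*$, an explicit budget $B(r)$, depending only on $r$ and the dimensions, bounds the loss and certifies movement (Theorem 3.5). An instance-dependent version contains the main theorem of [1] (Corollary 3.6).

2. *Why the bound cannot be improved.* For every $n,K,m$, the worst-case loss is at least $B(r)/174$ when $r<r_*$ and is infinite when $r\ge r_*$. If $n\ge m+2$, the best margin threshold equals the worst-case loss (Theorem 4.7).

3. *Extensions.* The oversampled problem has an equally sharp answer. The upper bound also covers Laplacian perturbations and approximate maximizers.

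Section 2 discusses earlier work and fixes notation. Sections 3 and 4 prove the upper and lower bounds, and Section 5 contains the extensions.

## 2 Background and Setup

We first say which ingredients are already known, and then define the objects to be estimated.

### 2.1 Related work

1. **Movement stability.** The framework, the distance margin, and the passage from an objective loss to a movement bound are due to Yin and Schaposnik [1], who were motivated by the local updates of Nomura et al. [2]. Their Theorem 3.4, recalled below, is the closest earlier result. It makes no claim of sharpness, and we know of no later improvement.

2. **Maximum-volume submatrices.** Single exchanges bound the spectral and Frobenius norms of the pseudoinverse of a maximum-volume submatrix; see [3, 4], [5, Lemma 1] and [6, eq. (2)]. The first inequality of Proposition 3.4 is this known bound in complementary form. Inserting it into the proof of [1] already gives a polynomial budget, but of the wrong order. For $m=K=n/2$ it gives $O(n^3r)$ for drifts up to order $n^{-2}$, whereas the truth is $\Theta(rn\log n)$ for drifts up to order $n^{-1}$. The averaging identity in Lemma 3.3 is familiar from volume sampling [7].

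3. **Bounded minors and singular values.** Matoušek, Nikolov and Talwar [8, Theorem 3.1 and Section 4] bound the $\gamma_2$ norm, and hence the nuclear norm, in terms of subdeterminants with a logarithmic loss. They show that the triangular all-ones matrix forces this logarithm. For $m=K$, the second inequality of Proposition 3.4 follows for exact maximizers from their theorem, up to a constant. We use their matrix as a building block in Proposition 4.4.

4. **Angles and frames.** Lemma 3.1 is a standard perturbation property of principal angles; see [9] for related majorization results. One of our constructions uses Fillmore's theorem on sums of projections [10], together with a step of the spectral tetris construction [11].

### 2.2 Setup

Fix integers $1\le m\le K<n$ and a set $V$ of $n$ sites. A *mobility graph* is a connected unweighted graph on $V$, with distance $d$. A *configuration* is an $m$-subset of $V$.

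For $s\in\{t,t+1\}$, let $\Pi_s=U_sU_s^\top$ be an orthogonal projector of rank $K$, with $U_s^\top U_s=I_K$. Put
$$\rho_t=\|\Pi_t-\Pi_{t+1}\|_2,\qquad C_s(S)=(\Pi_s)_{SS},\qquad F_s(S)=\log\det C_s(S),$$
where $\log0=-\infty$. The maximum of $F_s$ is finite because $U_s$ has $m$ independent rows. Fix a reference maximizer $S_t^\star$ of $F_t$.

**Definition 2.1 (Movement and margin [1]).** Set $d_{\rm match}(S,S')=\min_\pi\max_{v\in S}d(v,\pi(v))$, where $\pi$ ranges over bijections $S\to S'$. For an integer $P\ge0$, set
$$M_t(P)=\min\{F_t(S_t^\star)-F_t(S):\ d_{\rm match}(S_t^\star,S)>P\},\qquad \min\emptyset=+\infty .$$

Let $\lambda_t^\star$ and $d_t^\star$ be the least eigenvalue and the determinant of $C_t(S_t^\star)$. For $r\ge\rho_t$, let
$$\eta_{t,1}=\frac{2mr}{\lambda_t^\star},\qquad \eta_{t,2}=\frac{2mr\,e^{\eta_{t,1}}}{d_t^\star}.$$
Theorem 3.4 of [1] assumes
$$r\le\lambda_t^\star/2,\qquad r\le d_t^\star e^{-\eta_{t,1}}/2. \tag{1}$$
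It concludes that every maximizer $S$ of $F_{t+1}$ satisfies $F_t(S_t^\star)-F_t(S)\le\eta_{t,1}+\eta_{t,2}$, and that $d_{\rm match}(S_t^\star,S)\le P$ whenever $M_t(P)>\eta_{t,1}+\eta_{t,2}$.

**Definition 2.2 (Optimal budget and threshold).** Fix $n,K,m$ and $r>0$. Consider all pairs of projectors with $\rho_t\le r$, all reference maximizers, and all $S\in\arg\max F_{t+1}$.

- $B^{\rm opt}(r)$ is the supremum of $F_t(S_t^\star)-F_t(S)$ over these data.
- $M^{\rm opt}(r)$ is the supremum of $M_t(P)$ over these data, all mobility graphs, and all $P<d_{\rm match}(S_t^\star,S)$.

These are the smallest numbers that could replace $\eta_{t,1}+\eta_{t,2}$, uniformly over instances, in the two conclusions above.

Our bounds use the integers
$$c=n-K,\qquad p=K-m+1,\qquad q=\min\{m,c\},\qquad h=\min\{p,q\},$$
which satisfy $n-m=p+c-1$, and the constants
$$\kappa=\sqrt{mc/p},\qquad \Lambda=\kappa\sqrt h\,\Bigl(1+4\log\frac qh\Bigr),\qquad r_*=(1+\kappa^2)^{-1/2}.$$
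Treating $q\le p$ and $q>p$ separately shows that $\Lambda$ is within absolute constant factors of $\sqrt{mc}\,\log(1+\sqrt{q/p})$.

For $0\le r<1$, write $\theta=\arcsin r$ and $\tau=\tan\theta=r/\sqrt{1-r^2}$. Then $r<r_*$ if and only if $\kappa\tau<1$. For $x,y\ge0$ with $y\tau<1$, define
$$\eta(x,y)=2x\tau+q\log(1+\tau^2)+2\log\frac1{1-y^2\tau^2}.$$
Our budget is
$$B(r)=2\eta(\Lambda,\kappa)=4\Lambda\tau+2q\log(1+\tau^2)+4\log\frac1{1-\kappa^2\tau^2}. \tag{2}$$

**Definition 2.3 (Angles and slopes).** Write the eigenvalues of $C_s(S)$ as $\cos^2\alpha_i$, with $\pi/2\ge\alpha_1\ge\dots\ge\alpha_m\ge0$. We call $\alpha_i$ the *angles* and $z_i=\tan\alpha_i$ the *slopes* of $S$ at time $s$.

The matrix $I-C_s(S)$ is a submatrix of $I-\Pi_s$, which has rank $c$. Hence $z_i=0$ for $i>q$. If $C_s(S)$ is invertible, its inverse has eigenvalues $1+z_i^2$.

## 3 Movement Stability up to the Critical Drift

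The proof has three steps. Lemmas 3.1 and 3.2 bound the decrease of the objective at a configuration in terms of its slopes. Lemma 3.3 and Proposition 3.4 bound the slopes of a maximizer by exchanging several sensors at once. Theorem 3.5 applies these estimates to the old and the new maximizer. Throughout the section, $\rho_t\le r<1$.

**Lemma 3.1 (Angle perturbation).** *For every $S$ and $i$, the $i$th angles of $S$ at times $t$ and $t+1$ differ by at most $\theta$.*

*Proof.* For a unit vector $x$, let $\phi_s(x)=\arccos\|\Pi_sx\|_2$. This is the spherical distance from $x$ to the set of unit vectors in the range of $\Pi_s$. A unit vector $u$ in the range of $\Pi_t$ satisfies
$$\sin\phi_{t+1}(u)=\|(\Pi_t-\Pi_{t+1})u\|_2\le r.$$
The spherical triangle inequality gives $\phi_{t+1}\le\phi_t+\theta$, and by symmetry $|\phi_{t+1}-\phi_t|\le\theta$. By the Courant–Fischer theorem, the $i$th angle at time $s$ is $\max_E\min_{x\in E,\|x\|_2=1}\phi_s(x)$, where $E$ ranges over $i$-dimensional spaces of vectors supported on $S$. The claim follows. ∎

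**Lemma 3.2 (Decrease of the objective).** *Let $\{s,s'\}=\{t,t+1\}$, and let $S$ have angles $\alpha_i$ and slopes $z_i$ at time $s$, with $\alpha_1+\theta<\pi/2$. Then*
$$F_s(S)-F_{s'}(S)\le\sum_{i=1}^q\log\frac{\cos^2\alpha_i}{\cos^2(\alpha_i+\theta)}. \tag{3}$$
*If $\sum z_i\le x$, $\sum z_i^2\le y^2$ and $y\tau<1$, then the angle condition holds and the right side is at most $\eta(x,y)$.*

*Proof.* At both times only the first $q$ angles can be nonzero, so (3) follows from Lemma 3.1. For the second claim, $\tau z_1\le y\tau<1$ gives the angle condition. Since $\cos(\alpha_i+\theta)=\cos\alpha_i\cos\theta\,(1-\tau z_i)$, the right side of (3) equals
$$q\log(1+\tau^2)+2\sum_i\log(1+\tau z_i)-2\log\prod_i(1-\tau^2z_i^2).$$
Now use $\log(1+\tau z_i)\le\tau z_i$ and $\prod_i(1-\tau^2z_i^2)\ge1-\tau^2\sum_iz_i^2$. ∎

The next two statements concern a single projector, so we omit the time index.

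**Lemma 3.3 (Multiple exchange).** *Let $\epsilon\ge0$ and $F(S)\ge\max F-\epsilon$. For every $J\subseteq S$ with $|J|=k$,*
$$\det\bigl(C(S)^{-1}\bigr)_{JJ}\le e^\epsilon\prod_{j=0}^{k-1}\Bigl(1+\frac c{p+j}\Bigr).$$

*Proof.* Suppose that $R\subseteq V$ indexes independent rows of $U$ and that $|R|<m$. Adding $v\notin R$ multiplies $\det\Pi_{RR}$ by the squared distance from row $v$ to the span of the rows in $R$. Since $U^\top U=I_K$, these squared distances sum to $K-|R|$. Some $v$ therefore contributes a factor of at least
$$\frac{K-|R|}{n-|R|}=\frac{p+j}{p+j+c},\qquad\text{where } |R|=m-1-j.$$

Start from $R=S\setminus J$, with empty determinant equal to $1$, and add $k$ sites in this way. The resulting configuration has determinant at most $e^\epsilon\det C(S)$. Hence
$$\det\Pi_{S\setminus J,\,S\setminus J}\ \prod_{j=0}^{k-1}\frac{p+j}{p+j+c}\le e^\epsilon\det C(S).$$
Jacobi's identity $\det(C(S)^{-1})_{JJ}=\det\Pi_{S\setminus J,\,S\setminus J}/\det C(S)$ completes the proof. ∎

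**Proposition 3.4 (Slopes of a maximizer).** *The slopes of a maximizer satisfy*
$$\sum_iz_i^2\le\kappa^2,\qquad\sum_iz_i\le\Lambda.$$
*If only $F(S)\ge\max F-\epsilon$, the same bounds hold with $\gamma\kappa$ and $\gamma\Lambda$ in place of $\kappa$ and $\Lambda$, where $\gamma=(e^\epsilon+(e^\epsilon-1)p/c)^{1/2}$.*

*Proof.* We prove the general statement. Lemma 3.3 with $k=1$ gives
$$\sum_iz_i^2=\operatorname{tr}C(S)^{-1}-m\le m\bigl(e^\epsilon(1+c/p)-1\bigr)=\gamma^2\kappa^2.$$
By Cauchy–Schwarz, $z_1+\dots+z_h\le\gamma\kappa\sqrt h$. If $h=q$, we are done.

Otherwise $h=p$, so $\sqrt{mc}=\kappa\sqrt h$. Let $1\le k\le q$. The sum of the $k\times k$ principal minors of $C(S)^{-1}$ is the $k$th elementary symmetric function of its eigenvalues, and so it is at least $z_k^{2k}$. Using Lemma 3.3, then $p\ge1$ and $k\le c$, we obtain
$$z_k^{2k}\le e^\epsilon\binom mk\binom{c+k}k\le e^\epsilon\Bigl(\frac{2e^2mc}{k^2}\Bigr)^k.$$
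Since $\sqrt2\,e<4$ and $e^{\epsilon/2}\le\gamma$, this gives $z_k\le4\gamma\kappa\sqrt h/k$. Finally, $\sum_{k=h+1}^q1/k\le\log(q/h)$. ∎

**Theorem 3.5 (Stability below the critical drift).** *Suppose that $\rho_t\le r<r_*$, and let $S$ be any maximizer of $F_{t+1}$.*

*(a) Objective loss:* $F_t(S_t^\star)-F_t(S)\le B(r)$.

*(b) Movement: for every mobility graph and every integer $P\ge0$,*
$$M_t(P)>B(r)\ \Longrightarrow\ d_{\rm match}(S_t^\star,S)\le P.$$

*Proof.* As in [1], write
$$\begin{aligned}F_t(S_t^\star)-F_t(S)={}&[F_t(S_t^\star)-F_{t+1}(S_t^\star)]+[F_{t+1}(S_t^\star)-F_{t+1}(S)]\\&+[F_{t+1}(S)-F_t(S)].\end{aligned}\tag{4}$$
The middle term is nonpositive. Proposition 3.4 applies to $S_t^\star$ at time $t$ and to $S$ at time $t+1$. By Lemma 3.2, each of the other two terms is at most $\eta(\Lambda,\kappa)$. This proves (a). If $d_{\rm match}(S_t^\star,S)>P$, then $M_t(P)\le F_t(S_t^\star)-F_t(S)\le B(r)$, which proves (b). ∎

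When $d_t^\star$ is large, it is useful to include it in the estimate. The following version is at least as strong as both Theorem 3.5 and [1, Theorem 3.4] on every instance.

**Corollary 3.6 (Instance-dependent budget).** *Suppose that $r^2<\lambda_t^\star$. Let $\widehat\eta$ be the right side of (3) for $S_t^\star$ at time $t$, and set*
$$\sigma=\min\bigl\{\kappa,\ (e^{\widehat\eta}/d_t^\star-1)^{1/2}\bigr\}.$$
*If $\sigma\tau<1$, then both conclusions of Theorem 3.5 hold with $B(r)$ replaced by*
$$\widehat B_t=\widehat\eta+\eta\bigl(\min\{\Lambda,\sigma\sqrt q\},\sigma\bigr).$$
*If $r<r_*$, the two hypotheses hold and $\widehat B_t\le B(r)$. If (1) holds, the two hypotheses hold and $\widehat B_t\le\eta_{t,1}+\eta_{t,2}$.*

*Proof.* The condition $r^2<\lambda_t^\star$ says that $\alpha_1+\theta<\pi/2$ for $S_t^\star$. By (3), a new maximizer $S$ has $F_{t+1}(S)\ge\log d_t^\star-\widehat\eta$. Its slopes at time $t+1$ therefore satisfy
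$$1+\sum_i z_i^2\le\prod_i(1+z_i^2)\le e^{\widehat\eta}/d_t^\star.$$
With Proposition 3.4 and Cauchy–Schwarz, this gives $\sum z_i^2\le\sigma^2$ and $\sum z_i\le\min\{\Lambda,\sigma\sqrt q\}$. Lemma 3.2 and (4) now give the first claim. The claim for $r<r_*$ follows from Proposition 3.4, Lemma 3.2 and the monotonicity of $\eta$.

Assume (1). Then $r\le1/2$ and $r^2<\lambda_t^\star$. Since
$$\cos^2\alpha-\cos^2(\alpha+\theta)=\sin\theta\sin(2\alpha+\theta)\le r,$$
each summand of $\widehat\eta$ is at most $-\log(1-r/\lambda_t^\star)\le2r/\lambda_t^\star$. Thus $\widehat\eta\le\eta_{t,1}$.

Put $D=1+\sigma^2\le e^{\eta_{t,1}}/d_t^\star$. We have $rD\le1/2$, $\sigma\le D/2$ and $\tau^2\le4r^2/3$. Hence $\sigma^2\tau^2\le1/12$, and
$$\begin{aligned}\eta(\sigma\sqrt q,\sigma)&\le q\Bigl(2\sigma\tau+\tau^2+\frac{24}{11}\sigma^2\tau^2\Bigr)\le q\Bigl(D\tau+\frac{12}{11}D^2\tau^2\Bigr)\\&\le\Bigl(\frac2{\sqrt3}+\frac8{11}\Bigr)qrD\le2mrD\le\eta_{t,2}.\qquad∎\end{aligned}$$

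## 4 Why the Budget and the Drift Range Are Optimal

We now show that each of the three terms of (2) is needed. In each construction we choose the new projector first, together with a global maximizer $S_0$. We then obtain the old projector by increasing the nonzero angles of $S_0$. Until Theorem 4.7 we assume $0<r<r_*$.

### 4.1 Complementary frames

It is convenient to describe a projector by its kernel. Let $Y\in\mathbb R^{n\times c}$ have full column rank and rows $y_v^\top$. Let $\Pi(Y)$ be the rank-$K$ projector whose kernel is the column space of $Y$. Write $Y_S$ for the rows indexed by $S$, and put
$$N(S)=\sum_{v\notin S}y_vy_v^\top.$$

**Lemma 4.1 (Complementation).** *We have $\det\Pi(Y)_{SS}=\det N(S)/\det(Y^\top Y)$. If $N(S)$ is invertible, then $(\Pi(Y)_{SS})^{-1}=I+ZZ^\top$ with $Z=Y_SN(S)^{-1/2}$. In particular, the nonzero slopes of $S$ are the nonzero singular values of $Z$.*

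*Proof.* We have $\Pi(Y)_{SS}=I-Y_S(Y^\top Y)^{-1}Y_S^\top$ and $Y^\top Y=N(S)+Y_S^\top Y_S$. Apply Sylvester's determinant identity and the Woodbury formula. ∎

**Lemma 4.2 (Rotation).** *Let $S_0$ maximize $\det N(S)$. Put $N_0=N(S_0)$ and $Z=Y_{S_0}N_0^{-1/2}$. Form $Z'$ by keeping the singular vectors of $Z$ and replacing each nonzero singular value $z$ by*
$$z'=\frac{z+\tau}{1-\tau z}.$$
*Form $Y'$ from $Y$ by replacing $Y_{S_0}$ with $Z'N_0^{1/2}$, and define $N'$ from $Y'$. Then $\Pi_t=\Pi(Y')$ and $\Pi_{t+1}=\Pi(Y)$ satisfy $\rho_t\le r$, and*
$$B^{\rm opt}(r)\ge\max F_t-F_t(S_0)=\max_S\log\frac{\det N'(S)}{\det N_0}.$$

*Proof.* By Lemma 4.1, $S_0$ maximizes $F_{t+1}$. Proposition 3.4 gives $\tau z\le\kappa\tau<1$, so $z'=\tan(\arctan z+\theta)$ is well defined.

After reordering rows, $YN_0^{-1/2}=\binom QZ$ with $Q^\top Q=I_c$. Let $\mathbf b_1,\dots,\mathbf b_c$ be an orthonormal basis of right singular vectors of $Z$. Let $\mathbf a_i$ be the corresponding left singular vector when $z_i=\tan\alpha_i>0$. The column space of $Y$ has the orthonormal basis
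$$\binom{\cos\alpha_i\,Q\mathbf b_i}{\sin\alpha_i\,\mathbf a_i}\quad(z_i>0),\qquad\binom{Q\mathbf b_i}{0}\quad(Z\mathbf b_i=0).$$
Passing to $Y'$ replaces each $\alpha_i$ in the first family by $\alpha_i+\theta$ and fixes the second family. These rotations take place in mutually orthogonal planes, all orthogonal to the second family. Hence $\rho_t\le\sin\theta=r$. The last assertion follows from Lemma 4.1 and $N'(S_0)=N_0$. ∎

### 4.2 Three constructions

Below, $e_1,\dots,e_c$ is the standard basis of $\mathbb R^c$. To *exchange* rows means to swap equally many sites between $S_0$ and its complement.

**Proposition 4.3 (Coordinate frame).** *For all $n,K,m$, we have $B^{\rm opt}(r)\ge q\log(1+\tau^2)$. If $c<2p$, then also $B^{\rm opt}(r)\ge\Lambda\tau/12$.*

*Proof.* Outside $S_0$, take $n_i\ge1$ copies of $e_i$ for $1\le i\le c$, where the $n_i$ sum to $n-m$ and differ by at most one. In $S_0$, take $a=\lfloor m/q\rfloor$ copies of each of $e_1,\dots,e_q$, and fill the remaining places with zero rows.

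Every $N(S)$ is diagonal, with nonnegative integer entries of sum at most $n-m$. The product of such entries is largest when their sum is $n-m$ and they are as equal as possible. So $S_0$ is a maximizer.

Its nonzero slopes are $z_i=\sqrt{a/n_i}$ for $i\le q$, in some order. The rotation multiplies the copies of $e_i$ in $S_0$ by $z_i'/z_i$. Exchange $\min\{a,n_i\}$ of them with copies of $e_i$ outside $S_0$. This multiplies the $i$th diagonal entry by
$$1+\min\{z_i^2,1\}\Bigl(\frac{z_i'^2}{z_i^2}-1\Bigr)\ge1+2z_i\tau+\tau^2.$$
For this inequality, use $z_i'\ge z_i+\tau$ if $z_i\le1$, and $z_i'/z_i\ge1+z_i\tau$ if $z_i\ge1$. By Lemma 4.2,
$$B^{\rm opt}(r)\ge\sum_{i=1}^q\log(1+2z_i\tau+\tau^2),$$
which gives the first claim.

Suppose that $c<2p$. Then $n_i\le p/c+2<5p/c$ and $a\ge m/(2q)$, so $z_i\ge\kappa/\sqrt{10q}$. Since $z_i\tau<1$ and $\log(1+2x)\ge x$ on $[0,1]$, we get $B^{\rm opt}(r)\ge\kappa\tau\sqrt{q/10}$. Also $q\le2h$, so $\Lambda\le(1+4\log2)\kappa\sqrt q$. The second claim follows from $\sqrt{10}\,(1+4\log2)<12$. ∎

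When $c$ is large compared with $p$, the logarithm in $\Lambda$ must also be accounted for. Let $T_g$ be the $g\times g$ lower triangular matrix of ones, and let $\|\cdot\|_*$ denote the sum of the singular values. The matrix $(T_gT_g^\top)^{-1}$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvectors are $(\sin i\varphi_j)_{i=1}^g$, where $\varphi_j=(2j-1)\pi/(2g+1)$ and $1\le j\le g$, with eigenvalues $4\sin^2(\varphi_j/2)\le\varphi_j^2$. This gives the known estimate (compare [8, Section 4])
$$\|T_g\|_*\ge\frac{2g+1}\pi\sum_{j=1}^g\frac1{2j-1}\ge\frac g\pi(1+\log g). \tag{5}$$

**Proposition 4.4 (Triangular frame).** *If $c\ge2p$, then $B^{\rm opt}(r)\ge\Lambda\tau/42$.*

*Proof.* Define the positive integers
$$\ell=\Bigl\lfloor\frac c{2p}\Bigr\rfloor,\quad a=\Bigl\lfloor\frac mh\Bigr\rfloor,\quad g=\min\{a,\ell\},\quad u=\Bigl\lfloor\frac ag\Bigr\rfloor,\quad w=\Bigl\lfloor\frac\ell g\Bigr\rfloor.$$
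Let $W$ be the $gu\times gw$ matrix obtained from $T_g$ by repeating each row $u$ times and each column $w$ times, consecutively. Every row of $W$ is an initial segment of ones. A nonsingular square submatrix is therefore a triangular matrix of ones up to row order. So all minors of $W$ lie in $\{0,\pm1\}$.

Split $\mathbb R^c$ into the following coordinate blocks. Each listed row is extended by zeros outside its block.

- There are $h$ *active* blocks of dimension $gw\le\ell$. Each has its standard basis outside $S_0$ and the rows of $W$ in $S_0$.
- There are $p-1$ *buffer* blocks of dimension $\ell$. Each has its standard basis and its all-ones vector, all outside $S_0$.
- One *residual* block takes the remaining coordinates. It has only its standard basis, outside $S_0$.

The blocks fit because $(h+p-1)\ell\le c$. There are $c+p-1=n-m$ rows outside $S_0$. There are $hgu\le m$ rows in $S_0$, and we complete it with zero rows. Then $\det N_0=(\ell+1)^{p-1}$.

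We check that $S_0$ is a maximizer. Suppose that $\det N(S)>0$. A block of dimension $b$ must then have $b+k$ rows outside $S$, with $k\ge0$. These excesses $k$ sum to at most $p-1$, and the residual block has excess zero. In each block, all minors lie in $\{0,\pm1\}$. By Cauchy–Binet, the block contributes a factor of at most $\binom{b+k}k\le(\ell+1)^k$. Hence $\det N(S)\le(\ell+1)^{p-1}$.

On the active blocks $N_0$ is the identity, so the rotation acts directly on each copy of $W$. Since $W$ has rank $g$, its reduced singular value decomposition shows that the rotation multiplies every $g\times g$ minor by
$$\prod_{j=1}^g\frac{z_j'}{z_j}\ge\prod_{j=1}^g\frac1{1-\tau z_j}\ge e^{\tau\|W\|_*},$$
where $z_1,\dots,z_g$ are the nonzero singular values of $W$.

Choose $g$ rows and $g$ columns of $W$ that form $T_g$. In each active block, exchange these rotated rows with the basis vectors indexed by these columns. The determinant of the block changes from $1$ to the square of the rotated minor. Lemma 4.2 and (5) give
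$$B^{\rm opt}(r)\ge2\tau h\|W\|_*=2\tau h\sqrt{uw}\,\|T_g\|_*\ge\frac{2\tau h}\pi\,g\sqrt{uw}\,(1+\log g).$$

One of the equalities $gu=a$ and $gw=\ell$ holds, and the other holds up to a factor of $2$. Since $a\ge m/(2h)$ and $\ell\ge c/(4p)$, we have $g^2uw\ge a\ell/2\ge\kappa^2/(16h)$. Thus
$$B^{\rm opt}(r)\ge\frac{\tau\kappa\sqrt h}{2\pi}(1+\log g).$$
Finally, $q/h\le4g$. This is trivial if $h=q$, and it follows from the bounds on $a$ and $\ell$ if $h=p$. So $\Lambda\le(1+4\log4)\,\kappa\sqrt h\,(1+\log g)$, and $2\pi(1+4\log4)<42$. ∎

The third construction locates the critical drift. It needs a global maximizer with a slope exactly equal to $\kappa$. We use the following form of Fillmore's theorem [10], which also follows from the Schur–Horn theorem: *a real positive semidefinite matrix whose trace is an integer $\nu$, at least as large as its rank, is a sum of $\nu$ matrices $vv^\top$ with $\|v\|_2=1$.*

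**Proposition 4.5 (Tight frame).** *For all $n,K,m$, we have $B^{\rm opt}(r)\ge\log\dfrac1{1-\kappa\tau}$.*

*Proof.* Put $A=1+p/c$ and $\beta=1/A$. Let all $m$ rows in $S_0$ equal $e_1$. Outside $S_0$, we will choose unit vectors $v_1,\dots,v_{n-m}$ with
$$N_0=\sum_jv_jv_j^\top=AI-e_1e_1^\top. \tag{6}$$
The right side has trace $n-m\ge c$ and determinant $A^c(1-\beta)$. The only nonzero slope of $S_0$ is $\sqrt{m/(A-1)}=\kappa$.

If $S$ arises by exchanging a family $J$ of $k$ of the vectors $v_j$ with $k$ rows of $S_0$, then $N(S)=AX$, where
$$X=I+\beta(k-1)e_1e_1^\top-\beta\sum_{j\in J}v_jv_j^\top\succeq0.$$
To make $S_0$ a maximizer, we must ensure that $\det X\le1-\beta$ for every nonempty $J$.

*Case $p\le c$.* Take any decomposition (6) given by Fillmore's theorem. By (6),
$$X_0:=I-\beta\sum_{j\in J}v_jv_j^\top\succeq\beta e_1e_1^\top.$$
The function $\psi(x)=\det(X_0+x\beta e_1e_1^\top)$ is affine, and $\psi(-1)\ge0$. Hence
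$$\det X=\psi(k-1)=k\psi(0)-(k-1)\psi(-1)\le k\det X_0.$$
Let $\Gamma$ be the Gram matrix of the vectors in $J$. The matrix $I_k-\beta\Gamma$ is positive semidefinite with diagonal $1-\beta$. By Hadamard's inequality, $\det X_0=\det(I_k-\beta\Gamma)\le(1-\beta)^k$. Since $\beta\ge1/2$, we obtain $\det X\le k2^{1-k}(1-\beta)\le1-\beta$.

*Case $p>c$.* Now $A>2$. Take $\lfloor p/c\rfloor$ copies of $e_1$. If $c=1$, this already gives (6). If $c\ge2$, put $f=A-\lfloor A\rfloor$ and add the two vectors
$$v_\pm=\sqrt{f/2}\,e_1\pm\sqrt{1-f/2}\,e_2.$$
What remains of (6) is $\operatorname{diag}(0,A-2+f,A,\dots,A)$. This matrix has rank $c-1$ and an integer trace greater than $c-2$. Fillmore's theorem completes the family with unit vectors orthogonal to $e_1$.

Removing a copy of $e_1$ from $J$ and lowering $k$ by one leaves $X$ unchanged. So we may assume that $J$ contains no such copy. If $J$ is now empty, then $\det X=1-\beta$. Otherwise there is a unit vector $x$ with $x^\top Xx\le1-\beta$:

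- if $J$ contains a vector orthogonal to $e_1$, take that vector;
- if $J$ consists of a single vector, take that vector;
- if $J$ consists of $v_+$ and $v_-$, take $e_2$.

Thus the least eigenvalue $\mu$ of $X$ lies in $[0,1-\beta]$. Apply $\lambda\le e^{\lambda-1}$ to the other eigenvalues and use $\operatorname{tr}X=c-\beta$. This gives
$$\det X\le\mu e^{1-\beta-\mu}\le1-\beta,$$
because $\mu e^{-\mu}$ is increasing on $[0,1]$.

*The loss.* In both cases $S_0$ is a maximizer. Put $\xi=\kappa\tau$. The rotation multiplies the rows in $S_0$ by
$$\omega=\frac{\kappa+\tau}{\kappa(1-\xi)}.$$
Let $\epsilon=\max F_t-F_t(S_0)$. We claim that
$$e^\epsilon\ge1+\tfrac12\min\{\kappa^2,1\}(\omega^2-1). \tag{7}$$
By Lemma 4.1, the diagonal entries of $C_t(S_0)^{-1}$ equal $1+\omega^2c/p$. Lemma 3.3 with $k=1$ gives $e^\epsilon\ge1+\frac c{p+c}(\omega^2-1)$, which proves (7) when $p\le c$.

When $p>c$, exchange $k=\min\{m,\lfloor p/c\rfloor\}$ rows of $S_0$ with copies of $e_1$. This multiplies the determinant by $1+(kc/p)(\omega^2-1)$. Since $kc/p\ge\frac12\min\{\kappa^2,1\}$, we again obtain (7).

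Finally, $\min\{\kappa^2,1\}(\omega^2-1)\ge(1-\xi)^{-2}-1$. For $\kappa\ge1$ this follows from $\omega\ge(1-\xi)^{-1}$. For $\kappa<1$ it follows from $\kappa^2(\omega^2-1)\ge2\xi/(1-\xi)^2$. Therefore
$$e^\epsilon\ge\frac{1+(1-\xi)^{-2}}2\ge\frac1{1-\xi},$$
and Lemma 4.2 completes the proof. ∎

### 4.3 From objective loss to movement

A large loss need not by itself force a large threshold, because $M_t(P)$ is a minimum over all distant configurations. However, a suitable mobility graph leaves only one distant configuration.

**Proposition 4.6 (The threshold equals the budget).** *If $n\ge m+2$, then $M^{\rm opt}(r)=B^{\rm opt}(r)$.*

*Proof.* The inequality $M^{\rm opt}(r)\le B^{\rm opt}(r)$ follows from the definition of the margin. For the converse, take any instance with a new maximizer $S\ne S_t^\star$, and choose $v\in S_t^\star\setminus S$. Let the mobility graph be the complete graph on $V$ with the edges between $v$ and $S$ removed. It is connected because $n\ge m+2$, and $d_{\rm match}(S_t^\star,S)=2$.

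Every configuration $S'\ne S$ contains a site $v'\notin S$, and we take $v'=v$ if $v\in S'$. Match $v$ with $v'$, which is at distance at most one. All remaining sites of $S_t^\star$ and $S'$ lie in the clique $V\setminus\{v\}$, so $d_{\rm match}(S_t^\star,S')\le1$.

Hence $M_t(1)=F_t(S_t^\star)-F_t(S)$. Instances with $S=S_t^\star$ have zero loss, so taking suprema proves the claim. ∎

**Theorem 4.7 (Optimality).** *For all $1\le m\le K<n$,*
$$\frac{B(r)}{174}\le B^{\rm opt}(r)\le B(r)\quad\text{if }0<r<r_*,\qquad B^{\rm opt}(r)=\infty\quad\text{if }r\ge r_*.$$
*If $n\ge m+2$, the same statements hold for $M^{\rm opt}(r)$.*

*Proof.* The upper bound is Theorem 3.5. For $r<r_*$, Propositions 4.3–4.5 give
$$\Lambda\tau\le42B^{\rm opt}(r),\qquad q\log(1+\tau^2)\le B^{\rm opt}(r),\qquad\log\frac1{1-\kappa^2\tau^2}\le B^{\rm opt}(r).$$
Substituting in (2) yields $B(r)\le(168+2+4)B^{\rm opt}(r)$. Proposition 4.5 also shows that $B^{\rm opt}(r)\to\infty$ as $r\uparrow r_*$. By Proposition 4.6, these facts transfer to $M^{\rm opt}$ when $n\ge m+2$. Both functions are nondecreasing in $r$, which settles $r\ge r_*$. ∎

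**Remark 4.8 (The leading constant).** We have $B(r)=4\Lambda r+O(r^2)$ for fixed dimensions, and the constant $4$ cannot be lowered in general. Suppose that $K$ divides $n$ and $2m\le K$, so that $\Lambda=m\sqrt{c/p}$. Let $\Pi_{t+1}$ project onto the vectors that are constant on each of $K$ equal blocks. By Hadamard's inequality, any $m$ sites in distinct blocks form a maximizer, with all slopes equal to $z=\sqrt{c/K}$.

Take two such configurations $S,S'$ that together use $2m$ blocks. To define $\Pi_t$, rotate the constant vector by $\theta$ away from the selected coordinate axis in each block of $S$, and towards it in each block of $S'$. Then $\rho_t=r$, and
$$B^{\rm opt}(r)\ge F_t(S')-F_t(S)=2m\log\frac{1+z\tau}{1-z\tau}\ge4\Lambda\tau\sqrt{p/K}.$$
For these dimensions the coefficient $4\Lambda$ is exact when $m=1$, and asymptotically exact when $m/K\to0$.

## 5 Extensions

We now carry the results over to oversampled designs, approximate maximizers and graph Laplacians.

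### 5.1 Oversampled D-optimality

For $K\le m<n$, the objective is $F_s^{\rm ov}(S)=\log\det(U_{s,S}^\top U_{s,S})$, where $U_{s,S}$ consists of the rows of $U_s$ indexed by $S$. The threshold in [1, Section 7.1] is $12Kr$ divided by the optimal determinant.

**Theorem 5.1 (Optimal oversampled stability).** *Theorems 3.5 and 4.7 hold for $F^{\rm ov}$ and $K\le m<n$, with*
$$p=m-K+1,\qquad q=\min\{K,n-m\},\qquad\kappa^2=\frac{K(n-m)}{m-K+1},$$
*and with $h,\Lambda,r_*,B$ defined from these as before.*

*Proof.* Lemma 4.1 with $Y=U_s$ gives $F_s^{\rm ov}(S)=\log\det(I-\Pi_s)_{V\setminus S,\,V\setminus S}$. Complementation therefore identifies the problem with the undersampled problem of rank $n-K$ with $n-m$ sensors. It preserves the drift and all objective values, so the statements about the loss carry over. The proofs of Theorem 3.5(b) and Proposition 4.6 do not use the form of the objective. Applied to the original $m$-sets, they give the statements about movement. ∎

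### 5.2 Approximate maximizers

We return to $m\le K$. Stability for approximate maximizers is raised as a further direction in [1, Section 9].

**Theorem 5.2 (Approximate stability).** *Let $F_{t+1}(S)\ge\max F_{t+1}-\epsilon$, and let $\gamma$ be as in Proposition 3.4. If $\rho_t\le r<1$ and $\gamma\kappa\tau<1$, then*
$$F_t(S_t^\star)-F_t(S)\le\epsilon+\eta(\Lambda,\kappa)+\eta(\gamma\Lambda,\gamma\kappa).$$
*If $M_t(P)$ exceeds the right side, then $d_{\rm match}(S_t^\star,S)\le P$.*

*Proof.* The middle term of (4) is at most $\epsilon$. Proposition 3.4 and Lemma 3.2 bound the other two terms. The movement statement follows as in Theorem 3.5(b). ∎

### 5.3 Laplacian perturbations and local restrictions

Suppose that $\Pi_s$ projects onto the $K$ lowest modes of a Laplacian $L_s$, on a connected graph with fixed edges and changing weights. Let $\varepsilon=\|L_t-L_{t+1}\|_2$ and $\delta=\lambda_{K+1}(L_t)-\lambda_K(L_t)$. By [1, Lemma 4.2], $\varepsilon<\delta/4$ implies $\rho_t\le r:=\varepsilon/(\delta-\varepsilon)$.

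If $r<r_*$ and $M_t(P)>B(r)$, Theorem 3.5 shows that a search within matching distance $P$ of $S_t^\star$ retains every new optimum. If the old sensors are also pairwise more than $2P$ apart, the triangle inequality puts each $P$-hop neighborhood inside the corresponding strict Voronoi cell, as observed in [1, Section 6]. The Voronoi restriction then loses no optimum either.

## 6 Conclusions

We have determined the worst-case stability of D-optimal placement under projector drift.

- A finite uniform loss budget exists exactly when $r<r_*$.
- In that range, (2) gives the best budget up to an absolute constant. For $n\ge m+2$, it also gives the best movement threshold up to that constant.
- The same holds for oversampled designs, and the upper bound extends to approximate maximizers.

The factor $174$ has not been optimized. Our lower bounds range over all projectors and mobility graphs, which is the generality of the main theorem of [1]. Smaller thresholds may hold for particular families, such as Laplacian projectors of paths or grids, and we do not determine them here.

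## References

[1] I. Yin and L. P. Schaposnik, *Movement stability of D-optimal sensor placement under projector perturbations*, arXiv:2610.08152, 2026.

[2] S. Nomura, J. Hara, H. Higashi and Y. Tanaka, *Dynamic sensor placement based on sampling theory for graph signals*, IEEE Open J. Signal Process., 2024.

[3] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl. 261 (1997), 1–21.

[4] F. R. de Hoog and R. M. M. Mattheij, *Subset selection for matrices*, Linear Algebra Appl. 422 (2007), 349–359.

[5] A. Osinsky, *Rectangular maximum volume and projective volume search algorithms*, arXiv:1809.02334, 2018.

[6] I. Kozyrev and A. Osinsky, *Subset selection for matrices by volume sampling*, arXiv:2610.08576, 2026.

[7] A. Deshpande, L. Rademacher, S. Vempala and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput. 2 (2006), 225–247.

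[8] J. Matoušek, A. Nikolov and K. Talwar, *Factorization norms and hereditary discrepancy*, Int. Math. Res. Not., 2020; arXiv:1408.1376.

[9] A. V. Knyazev and M. E. Argentati, *Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra*, SIAM J. Matrix Anal. Appl. 29 (2006), 15–32.

[10] P. A. Fillmore, *On sums of projections*, J. Funct. Anal. 4 (1969), 146–152.

[11] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang and Z. Zhou, *Constructing tight fusion frames*, Appl. Comput. Harmon. Anal. 30 (2011), 175–187.
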